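# Model Reduction for Factored Markov Decision Processes with Polynomially Many Satisfiability Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a method for reducing a factored Markov decision process (MDP) whose cost is governed by the shortest description of a good reduced model. Dean, Givan and Leach showed how to compute an $\epsilon$-homogeneous partition of the state space that is coarser than the minimal model. Their theorem bounds neither the length of the formulas describing the blocks nor the time needed to find them.

Our randomized algorithm computes an $\epsilon$-homogeneous partition that is coarser than *every* partition with $k$ blocks, for any $k$, in which states of one block agree to within $\epsilon/(5k)$ in reward and in $L_1$ transition distance. With $m$ state variables, its formulas have at most $3(m+1)$ times as many terms as the shortest description of any such partition. Given a satisfiability oracle, the running time is polynomial in that shortest length, the input length and $1/\epsilon$. The oracle cannot be removed unless NP = RP, and the constant $1/5$ cannot be raised above $1$ unless the polynomial hierarchy collapses.

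We then show that the factor $k$ disappears if the output may be a short list of reduced models. In polynomial time with the same oracle, such a list matches the value guarantee of the best compactly described partition, up to any inverse polynomial error.

## 1 Introduction

A planning problem with $m$ boolean state variables has $2^m$ states, although its dynamics can often be written down in a few lines. Model reduction tries to exploit this by grouping states that behave alike and solving the smaller process on the groups. Grouping states that behave identically gives the *minimal model* [Dean and Givan, 1997].

Dean, Givan and Leach [1997] allow states in one block to differ by $\epsilon$. Their algorithm splits blocks, represented by formulas, until the partition is $\epsilon$-homogeneous. They show that the result is coarser than the minimal model (their Theorem 1), and that the bounded parameter MDP (BMDP) on its blocks gives sound value bounds for the original process (their Theorem 4).

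Three difficulties remain. The minimal model is a weak benchmark, since an arbitrarily small perturbation can make it exponentially large. A partition with few blocks can still have enormous formulas, since each split is defined through the previous ones. Finally, testing a given partition for $\epsilon$-homogeneity is $\mathrm{coNP}^{\mathrm{PP}}$-complete [Goldsmith and Sloan, 2000]. Even-Dar and Mansour [2003] address the first difficulty with a bicriteria algorithm, but it works on the table of all states.

In this paper we strengthen Theorem 1 of Dean, Givan and Leach in all three respects, keeping its input and the form of its output. The partition we compute is coarser than every member of a family that includes the minimal model and is robust to small perturbations. Its formulas are nearly as short as those of any member. It is found with polynomially many satisfiability tests on formulas of polynomial length. We also show that the family is as large as possible, up to a constant in its definition, and that a list of BMDPs gets around this limit.

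Section 2 describes the ideas informally, and Section 3 fixes the definitions. Section 4 gives the reduction algorithm, the main theorem and the lower bounds. Section 5 treats lists of BMDPs. Section 6 discusses earlier work and what is left open.

## 2 Overview

A small example shows what can go wrong in splitting. Let $\epsilon=1/4$ and $\eta=1/64$. Take three absorbing states $b,b',c$ with rewards $\epsilon$, $\epsilon+\eta$ and $2\epsilon+\eta$. Add a state $z_\rho$ with reward $0$ for each $\rho\in\{0,1\}^\nu$. Action $j$ takes $z_\rho$ to $b$ if $\rho_j=0$ and to $b'$ otherwise.

The only way to cluster the rewards into two groups of width $\epsilon$ separates $b$ from $b'$. The algorithm of Dean, Givan and Leach may start from this clustering, and it must then separate all $2^\nu$ states $z_\rho$. Our algorithm returns at most three blocks. Following Even-Dar and Mansour, it splits a block only across a gap, so it never separates states that a good partition keeps together.

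This rule has a second consequence, on which our running time rests. Every intermediate partition is a coarsening of the unknown good partition, so it *has* a short description. We show how to find one with satisfiability tests, and we do so after every split. Formula length therefore does not compound from one split to the next.

Counting is avoided by sampling. Polynomially many random seeds give accurate transition probabilities for all $2^m$ states at once. Once the seeds are fixed, the search for an atypical state in a block is a satisfiability problem.

## 3 Markov Decision Processes

**Exact MDPs** Let $M=(\mathcal Q,\mathcal A,F,R)$ have rewards $R(x)\in[0,1]$ and a rational discount rate $\gamma<1$, and put $H=1/(1-\gamma)$. We write $F(x,\alpha,B)$ for the probability that action $\alpha$ takes state $x$ into the set $B$. Values are scaled to lie in $[0,1]$:
$$V_\pi(x)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(X_t)\,\Big|\,X_0=x\Big],\qquad V^*=\max_\pi V_\pi .$$

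**Factored Representations** The states are the assignments to $m$ boolean fluents, so $\mathcal Q=\{0,1\}^m$. Each action is a two-stage Bayesian network, with arcs allowed inside the second stage. The conditional probabilities and the reward are decision trees whose leaves have finite binary expansions. We write $|M|$ for the length of this description, including $\gamma$.

Our algorithms use only two properties of the representation. The reward is computed by a circuit of polynomial size. There is also a circuit $\mathrm{next}(x,\alpha,\omega)$ of polynomial size whose output has distribution $F(x,\alpha,\cdot)$ when the *seed* $\omega$ is a uniform bit string.

Given $N$ independent seeds, let $\tilde F(x,\alpha,B)$ be the fraction of them for which $\mathrm{next}(x,\alpha,\omega)\in B$. For fixed $x,\alpha,B$, Hoeffding's inequality gives
$$\Pr\big[\,|\tilde F(x,\alpha,B)-F(x,\alpha,B)|>\theta\,\big]\le 2e^{-2N\theta^2}.\tag{1}$$

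**Partitions** A partition is *coarser* than $\mathcal P$ if each of its blocks is a union of blocks of $\mathcal P$. We write $|\mathcal P|$ for the number of blocks.

**Definition 1** *A partition $\mathcal P$ is $\epsilon$-homogeneous if $|R(x)-R(y)|\le\epsilon$ and $|F(x,\alpha,B)-F(y,\alpha,B)|\le\epsilon$ for all $x,y$ in a common block, all actions $\alpha$ and all $B\in\mathcal P$. Its spread $\mathrm{spr}(\mathcal P)$ is the largest value, over such $x,y,\alpha$, of*
$$\max\Big\{|R(x)-R(y)|,\ \sum_{B\in\mathcal P}|F(x,\alpha,B)-F(y,\alpha,B)|\Big\}.$$

The minimal model is the coarsest partition of spread $0$. A *term* is a consistent conjunction of literals, which we identify with the set of states satisfying it.

**Definition 2** *The size of a partition is the least total number of terms needed to write all its blocks in disjunctive normal form (DNF).*

Coarsening a partition cannot increase its size, and the size is at least the number of blocks.

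**Bounded Parameter MDPs** A BMDP $\mathcal M$ has a reward interval $[\underline R(i),\overline R(i)]$ for each state $i$, and a probability interval for each triple $(i,\alpha,j)$. All intervals lie in $[0,1]$. The set $\Delta(i,\alpha)$ of distributions respecting the intervals of $(i,\alpha)$ must be nonempty. Interval value iteration [Dean et al., 1997; Givan et al., 2000] converges to the unique solutions of
$$\begin{aligned}\overline V(i)&=(1-\gamma)\overline R(i)+\gamma\max_\alpha\max_{\mu\in\Delta(i,\alpha)}\mu\cdot\overline V,\\ \underline V(i)&=(1-\gamma)\underline R(i)+\gamma\max_\alpha\min_{\mu\in\Delta(i,\alpha)}\mu\cdot\underline V.\end{aligned}\tag{2}$$
A pessimistic policy $\pi_{\rm pes}$ chooses a maximizing action in the second equation. The *gap* of $\mathcal M$ is $\max_i(\overline V(i)-\underline V(i))$.

Let $\lambda$ map $\mathcal Q$ to the states of $\mathcal M$. We say that $\mathcal M$ *encloses* $M$ if, for all $x,\alpha,j$, the numbers $R(x)$ and $F(x,\alpha,\lambda^{-1}(j))$ lie in the corresponding intervals of $\lambda(x)$. The narrowest enclosing BMDP on the blocks of $\mathcal P$ is denoted $\mathcal M_{\mathcal P}$. The first part of the next lemma is the soundness result of Dean, Givan and Leach, and the second is a standard estimate.

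**Lemma 1** *If $\mathcal M$ encloses $M$, then $\underline V\circ\lambda\le V_{\pi_{\rm pes}\circ\lambda}\le V^*\le\overline V\circ\lambda$. If each reward interval has width at most $\epsilon$, and the widths of the probability intervals of each $(i,\alpha)$ sum to at most $\epsilon$, then the gap is at most $\epsilon H$.*

*Proof.* The true distribution over labels from $x$ belongs to $\Delta(\lambda(x),\alpha)$. So $\overline V\circ\lambda$ is at least its Bellman update in $M$, and $\underline V\circ\lambda$ is at most its update under $\pi_{\rm pes}\circ\lambda$. Iterating these monotone contractions gives the first claim.

Let the gap $g$ be attained at $i$. Let $\alpha,\mu$ attain the maximum for $\overline V(i)$, and let $\mu'\in\Delta(i,\alpha)$ minimize $\mu'\cdot\underline V$. Since $\|\mu-\mu'\|_1\le\epsilon$,
$$g\le(1-\gamma)\epsilon+\gamma(\mu-\mu')\cdot\overline V+\gamma\mu'\cdot(\overline V-\underline V)\le\epsilon+\gamma g.\qquad\square$$

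**Satisfiability Tests** Our algorithms are randomized and have an oracle for SAT. With the oracle one can find the lexicographically first input accepted by a circuit, and all our searches return that input. We also use the theorem of Bellare, Goldreich and Petrank [2000]: with a SAT oracle, an exactly uniform accepted input of a satisfiable circuit can be drawn in expected polynomial time.

## 4 Model Reduction Methods

We first define the partitions against which the algorithm is measured.

**Definition 3** *A partition $\mathcal P$ is a reference partition for $\epsilon$ if $|\mathcal P|\cdot\mathrm{spr}(\mathcal P)\le\epsilon/5$. Let $k^*$ be the least number of blocks of a reference partition, and let $s^*$ be the least size of one.*

The minimal model is a reference partition. So is every $\epsilon/(5k^2)$-homogeneous partition with $k$ blocks. The two minima may be attained by different partitions, but always $k^*\le s^*$. The algorithm is told neither number.

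**Compressing a Partition** The next lemma is a form of the sampled halving method of Bshouty et al. [1996] and Fortnow et al. [2008].

**Lemma 2** *Suppose that circuits define a set $\Omega\subseteq\{0,1\}^b$ of candidates and a relation "candidate $c$ passes at state $x$". Let $0<\zeta\le1$ and $J=\lceil3(m+1)/\zeta\rceil$. In expected time polynomial in the circuit sizes and $1/\zeta$, we can do one of the following:*

- *correctly report that no candidate passes at every state;*
- *return a list of $J$ candidates such that, at every state, fewer than $\zeta J$ of them fail.*

*Proof.* Keep a set $W$ of states, initially empty, and let $\Omega_W$ be the candidates that pass on all of $W$. If $\Omega_W$ is empty, make the report. Otherwise draw $J$ independent uniform members of $\Omega_W$, and search for a state at which at least $\zeta J$ of them fail. If there is none, return the list. If there is one, add it to $W$ and repeat.

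Consider a state at which at most a $\zeta/4$ fraction of $\Omega_W$ fails. By the Chernoff bound, at least $\zeta J$ of the samples fail there with probability at most $(e/4)^{\zeta J}\le e^{-(m+1)}$. There are $2^m$ states. So, whatever the past, with probability at least $1/2$ a round either returns or multiplies $|\Omega_W|$ by at most $1-\zeta/4$.

The latter can happen at most $4b/\zeta+1$ times. The number of rounds therefore has mean $O(1+b/\zeta)$ and an exponential tail, which gives the time bound. $\square$

Finding a nearly shortest DNF for a single formula is $\Sigma_2^p$-hard [Umans, 1999]. A partition is easier, because the complement of each block also has a short DNF. The projection argument below exploits this; it comes from Bshouty's [1995] monotone theory.

**Lemma 3** *Let a circuit $f$ label the states, and suppose the partition into its level sets has size $s$. In expected time polynomial in $s$ and the size of $f$, and without knowing $s$, we can find DNF formulas for these level sets with at most $3(m+1)s$ terms in total.*

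*Proof.* For a term $K$ and a state $z$, let $z|K$ be the state obtained by overwriting $z$ with the literals of $K$. Keep a set $Z$ of *anchor* states, initially empty, and a guess $s'$, initially $1$. A pair $(K,i)$ of a term and a label is *plausible* if $f(z|K)=i$ for all $z\in Z$. If $f$ equals $i$ throughout $K$, the pair is always plausible.

Apply Lemma 2 with $\zeta=1$. The candidates are the lists of $s'$ plausible pairs, with repetition allowed, and a candidate passes at $x$ if one of its terms contains $x$. If no candidate passes everywhere, then $s'<s$; increase $s'$ by one and repeat.

Otherwise we obtain $3(m+1)s'$ plausible pairs whose terms cover $\mathcal Q$. For each pair $(K,i)$, search for $y\in K$ with $f(y)\ne i$. If no search succeeds, the pairs give the required formulas. If one succeeds, add that $y$ to $Z$ and repeat.

It remains to bound the number of anchors. Fix a description of the partition with $s$ terms, and let $D$ be one of its terms containing the new anchor $y$. Suppose $D$ contained an earlier anchor $z$. Every coordinate of $z|K$ agrees with $z$ or with $y$, so $z|K\in D$. Then $f(z|K)=f(y)\ne i$, contradicting plausibility.

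Each new anchor thus lies in one of the $s$ terms that held no anchor before. So there are at most $s$ anchors, and Lemma 2 is applied at most $2s$ times. $\square$

**The Algorithm** The input is $M$, a rational $0<\epsilon\le1$ and a failure probability $\beta$. The algorithm makes attempts $k=1,2,\dots$ until one succeeds. Attempt $k$ uses
$$\theta=\frac{\epsilon}{50k^2},\qquad r=\frac{\epsilon}{5k}+2k\theta=\frac{6\epsilon}{25k},\qquad N=\Big\lceil\frac1{2\theta^2}\ln\frac{2^{m+2}|\mathcal A|k^4}{\beta}\Big\rceil .$$
It starts from the partition $\mathcal C=\{\mathcal Q\}$ and repeats the following round.

1. Draw $N$ fresh seeds, and define the pseudometric
$$d(x,y)=\max\Big\{|R(x)-R(y)|,\ \max_\alpha\sum_{D\in\mathcal C}|\tilde F(x,\alpha,D)-\tilde F(y,\alpha,D)|\Big\}.$$
2. Start with no *pivots*. While some state is at distance more than $r$ from every pivot in its own block, make it a pivot. Abandon the attempt if the total number of pivots exceeds $k$.
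3. Join two pivots if they lie in the same block and are at distance at most $3r$. For each state $x$, take the first pivot in its block within distance $r$, and let $f(x)$ be the connected component of that pivot.
4. If some block has more than one component, apply Lemma 3 to $f$, let $\mathcal C$ be the resulting partition, and begin a new round. Otherwise the attempt succeeds.

A successful attempt outputs $\mathcal C$ and a BMDP on its blocks. For a block $C$ with pivot set $\Pi$, the reward interval and the interval for $(C,\alpha,D)$ are
$$\Big[\min_{p\in\Pi}R(p)-r,\ \max_{p\in\Pi}R(p)+r\Big],$$
$$\Big[\min_{p\in\Pi}\tilde F(p,\alpha,D)-\tfrac r2-\theta,\ \max_{p\in\Pi}\tilde F(p,\alpha,D)+\tfrac r2+\theta\Big],$$
each intersected with $[0,1]$.

**Theorem 1** *With probability at least $1-\beta$ over the seeds, the algorithm halts in expected time polynomial in $|M|$, $s^*$, $1/\epsilon$ and $\log(1/\beta)$, and its output has the following properties.*

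*(a) The partition is $\epsilon$-homogeneous and is coarser than every reference partition. In particular, it is coarser than the minimal model and has at most $k^*$ blocks.*

*(b) Its DNF formulas have at most $3(m+1)s^*$ terms in total.*

*(c) The BMDP encloses $M$ and has gap at most $\epsilon H$. Hence its pessimistic policy is within $\epsilon H$ of optimal at every state of $M$.*

*Proof.* Each pivot is assigned to its own component. So every split increases the number of blocks, and this number never exceeds $k$. Attempt $k$ therefore has at most $k$ rounds.

Call a round *accurate* if $|\tilde F(x,\alpha,D)-F(x,\alpha,D)|\le\theta$ for all $x$, $\alpha$ and $D\in\mathcal C$. The seeds are drawn after $\mathcal C$ is fixed. By (1) and a union bound, a round is inaccurate with probability at most $\beta/(2k^3)$. Summing over all rounds of all attempts gives less than $\beta$. Assume from now on that every round is accurate.

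The sequence of partitions depends only on the seeds, since searches return the first solution. Conditioning on accuracy therefore does not affect the random choices inside Lemma 3.

*Coarseness.* Let $k\le k^*$ and let $\mathcal P$ be any reference partition. We show by induction that $\mathcal C$ is coarser than $\mathcal P$ throughout attempt $k$. This holds initially.

Suppose it holds at the start of a round, and let $x,y$ share a block of $\mathcal P$. They then share a block of $\mathcal C$. Merging coordinates cannot increase an $L_1$ distance, so
$$d(x,y)\le\mathrm{spr}(\mathcal P)+2k\theta\le\frac{\epsilon}{5|\mathcal P|}+2k\theta\le r,\tag{3}$$
where the last step uses $|\mathcal P|\ge k^*\ge k$. The pivots assigned to $x$ and $y$ are within distance $3r$, so $f(x)=f(y)$. This completes the induction.

By (3), no block of $\mathcal P$ contains two pivots. Taking $\mathcal P$ with $k^*$ blocks shows that attempt $k^*$ cannot be abandoned. Some attempt $k\le k^*$ therefore succeeds, and its output is coarser than every reference partition.

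*Size and time.* Every partition passed to Lemma 3 is coarser than a reference partition of size $s^*$, so it has size at most $s^*$. The formulas for $\mathcal C$ thus have at most $3(m+1)s^*$ terms at all times, which proves (b).

The circuits for $d$ and $f$ are built from these formulas, the $N$ seeds and at most $k$ pivots, so they have polynomial size. There are at most $(k^*)^2$ rounds in all. Each makes at most $k+1$ searches and one call to Lemma 3.

*The intervals.* Consider the last round. Every state $x$ is within distance $r$ of a pivot $p$ in its block. Two probability vectors differ in any one coordinate by at most half their $L_1$ distance, so
$$|F(x,\alpha,D)-\tilde F(p,\alpha,D)|\le r/2+\theta .$$
Also $|R(x)-R(p)|\le r$. Hence the BMDP encloses $M$.

The pivots of a block are connected by a tree with at most $k-1$ edges, each of length at most $3r$. The range of any one coordinate over the pivots is at most the sum of its changes along the tree edges. Summing over target blocks, the interval widths for a fixed block and action total at most
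$$3r(k-1)+k(r+2\theta)\le4kr+2k\theta\le\tfrac{24}{25}\epsilon+\tfrac1{25}\epsilon=\epsilon .$$
The reward interval has width at most $3r(k-1)+2r\le\epsilon$. So the partition is $\epsilon$-homogeneous, which completes (a), and Lemma 1 gives (c). $\square$

**Other Representations** Suppose that some reference partition has at most $s$ blocks and is labeled by a circuit of size $s$. This covers decision diagrams, parities and threshold functions. Each of its coarsenings is then labeled by a circuit of size polynomial in $s$.

In place of Lemma 3, apply Lemma 2 with $\zeta=1/2$ to the circuits of size at most $s'$, for $s'=1,2,\dots$. Let a circuit pass at $x$ if it outputs $f(x)$. The majority vote of the returned list equals $f$ everywhere, and its size is polynomial in $s$ and $m$. Parts (a) and (c) then hold as before, with blocks described by circuits and with $s$ in place of $s^*$ in the time bound.

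**Limits on Improvement** We next show that the oracle and the factor $|\mathcal P|$ in Definition 3 are both needed.

**Theorem 2** *If an algorithm without the oracle has the guarantees of Theorem 1, then NP = RP.*

*Proof.* Let $\varphi$ be a CNF formula with at most one satisfying assignment. Build a deterministic MDP with one action. It has a fluent for each variable, which never changes, and a fluent for each clause, whose next value is the truth value of that clause. The reward is the conjunction of the clause fluents.

Partition the states by their reward and by the value of $\varphi$ on their variable fluents. This partition has spread $0$. It has polynomial size, because $\varphi$ has at most one satisfying assignment. The algorithm therefore finishes within a polynomial time limit with constant probability.

Any $1/4$-homogeneous partition separates states of different reward, and hence states with different values of $\varphi$. Evaluating $\varphi$ at one state of each output term finds the satisfying assignment if there is one. By Valiant and Vazirani [1986], a randomized polynomial-time algorithm for this promise problem implies NP = RP. $\square$

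The second lower bound uses list decoding [Guruswami and Sudan, 1999]. Given $n$ distinct points of a prime field $\mathbb F_q$ and a word $w\in\mathbb F_q^n$, one can list all polynomials of degree less than $\nu$ that agree with $w$ at more than $\sqrt{\nu n}$ of the points. This takes deterministic time polynomial in $n$ and $q$.

**Theorem 3** *Fix $k\ge6$, $0<\epsilon<1/2$ and a dyadic rational $\tau$ with $\epsilon<(k-5)\tau\le1$. From a sentence $\exists\xi\,\forall y\,\varphi(\xi,y)$ with $\xi,y\in\{0,1\}^\nu$, we can compute in polynomial time a factored MDP with the following properties.*

- *If the sentence is true, there is a partition with $k$ blocks, spread at most $\tau$ and polynomial size.*
- *If it is false, every $\epsilon$-homogeneous partition has at least $2^\nu$ blocks.*

*Proof.* Put $L=k-5$ and assume, by padding, that $\nu\ge L$. Let $n$ be the least power of two with $n\ge16\nu/\tau^2$, and let $q$ be a prime with $n<q\le2n$. Note that $q$ is odd. The *codeword* of $\xi$ lists the values at $1,\dots,n$ of the polynomial over $\mathbb F_q$ with coefficients $\xi$.

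For $w\in\mathbb F_q^n$, let $\mathrm{List}(w)$ consist of those $\xi$ whose codeword agrees with $w$ in more than $\tau n/2$ places. It is computable in polynomial time. A *test* $T$ consists of a word $w$ and polynomially many strings $y_1,y_2,\dots$. It is *valid* if, for every $l$, the $l$th member $\xi$ of $\mathrm{List}(w)$ makes $\varphi(\xi,y_l)$ false.

*The MDP.* The actions are $0,\dots,\nu-1$. Below, $1\le i\le n$, $0\le j<L$ and $e\in\mathbb F_q$. Rewards that are not stated are $0$.

- The states $A_0,\dots,A_L$ are absorbing, with rewards $0,\tau,\dots,L\tau$.
- The states $g_{i,j,e}$ are absorbing, with reward $(j+\frac12)\tau$.
- Under an action congruent to $j$ modulo $L$, the state $h$ moves to $A_j$ or $A_{j+1}$, and the state $h_{i,e}$ moves to $g_{i,j,e}$ or $g_{i,j,e+1}$. Each outcome has probability $1/2$.
- The state $p$ moves to $h$. If $T$ is a valid test with word $w$, the state $p_T$ moves to $h_{i,w_i}$ for a uniform $i$. If $T$ is invalid, $p_T$ moves to $h$.
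- For $\rho\in\{0,1\}^\nu$, action $\alpha$ takes $z_{T,\rho}$ to $p_T$ if $\rho_\alpha=1$, and to $p$ otherwise.

*The encoding.* A header of $O(\log\nu)$ fluents gives the kind of state and its indices. There are fields for $T$ and $\rho$, and a scratch fluent for each gate of a circuit that checks validity. When the current state is some $p_T$, arcs inside the second stage evaluate this circuit on the scratch fluents. Otherwise the scratch fluents are set to $0$. Fields that the next state does not use are also set to $0$.

Each fluent then has a decision tree of polynomial size, with leaves $0$, $1/2$ or $1$. The tree reads the old header, earlier bits of the new header and the validity bit as needed, followed by a constant number of fluents selected by these.

Assignments that differ only in scratch fluents or unused fields are *copies* of one state, and have the same reward and transitions. Meaningless headers denote copies of $A_0$, and malformed tests are invalid. Every transition, except possibly one out of some $p_T$, leads to the *clean* copy, in which scratch fluents and unused fields are $0$.

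*A true sentence.* Let $\xi$ be a witness, with codeword $w^*$. For each $i,j$, the states $g_{i,j,e}$ form an odd cycle in the order of $e$. Color it with the colors $j$ and $j+1$ so that the only monochromatic edge is $\{w_i^*,w_i^*+1\}$, and this edge has color $j$.

Keeping copies together, form the following $L+5=k$ blocks:

- for each $0\le j\le L$, the state $A_j$ together with all states of color $j$;
- $U$, consisting of $h$ and all $h_{i,e}$ with $e\ne w_i^*$;
- $U'$, consisting of all $h_{i,w_i^*}$;
- the state $p$ together with all $p_T$;
- all $z_{T,\rho}$.

Rewards within a block differ by at most $\tau$. In every block except that of $p$, all states have identical transition probabilities to blocks.

For a valid test we have $\xi\notin\mathrm{List}(w)$, since no $y$ refutes $\xi$. So each state in the block of $p$ moves to $U'$ with probability at most $\tau/2$, and to $U$ otherwise. The spread is therefore at most $\tau$. The block of a state depends only on its header, so the size is polynomial.

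*A false sentence.* Take any $\epsilon$-homogeneous partition. Since $L\tau>\epsilon$, the clean copies of some $A_j$ and $A_{j+1}$ lie in different blocks $B$ and $B'$.

An odd cycle cannot alternate between $B$ and $B'$. So for each $i$ there is an index $w_i$ such that action $j$ takes $h_{i,w_i}$ to one of these two blocks with probability $0$. The same action takes $h$ to each of them with probability $1/2>\epsilon$. Hence no copy of $h_{i,w_i}$ shares a block with a copy of $h$.

Every $\xi$ is refuted by some $y$, so this word $w$ extends to a valid test $T$. The block of the clean copy of $h$ is reached with probability $1$ from $p$ and with probability $0$ from $p_T$. So $p$ and $p_T$ are separated. Any two of the states $z_{T,\rho}$ are then separated as well, by an action at which their strings $\rho$ differ. $\square$

Suppose the constant $1/5$ in Definition 3 could be replaced by some $c>1$, with Theorem 1 remaining true for some algorithm. Take $\epsilon=1/4$, and choose $k$ and $\tau$ as in Theorem 3 with $k\tau\le c\epsilon$. Pad the sentence so that $\nu$ is at least the length of $\varphi$.

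With high probability the algorithm halts within a fixed polynomial time on true sentences. On long false sentences no correct output can be written in that time. This gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses by the relativized Karp–Lipton theorem.

## 5 Interval Value Iteration on Lists of Models

Theorem 3 concerns a single partition that must be homogeneous everywhere. We now allow a list of models, each of which may be wrong at some states, provided that few are wrong at any one state. The value bounds of Lemma 1 survive this relaxation up to a small error. The list can be found with no loss in the number of blocks per model, the interval width or the gap.

A *model* $c$ consists of a labeling circuit $\lambda_c$ and a BMDP whose states are the labels. We write $\underline V_c$, $\overline V_c$ and $\pi_c$ for its bounds and pessimistic policy, composed with $\lambda_c$.

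**Theorem 4** *There is an algorithm that takes $M$, integers $k,s$, rationals $\epsilon,G$, and $\delta,\beta\in(0,1/2)$. Its expected time is polynomial in the input length, $k$, $s$, $H$, $1/\delta$ and $\log(1/\beta)$. With probability at least $1-\beta$ it does one of the following.*

*(a) It correctly reports that there is no $\epsilon$-homogeneous partition $\mathcal P$ with at most $k$ blocks, labeled by a circuit of size at most $s$, for which $\mathcal M_{\mathcal P}$ has gap at most $G$.*

*(b) It returns a list of models, each with at most $k$ states, a circuit of size at most $s$, intervals of width at most $\epsilon$ and gap at most $G$. At every state $x$, all but at most a $\delta$ fraction of the list satisfy*
$$\underline V_c(x)-\delta\le V_{\pi_c}(x)\le V^*(x)\le\overline V_c(x)+\delta.\tag{4}$$

*Proof.* A candidate is a model within the limits in (b), written together with the solutions of (2) and a pessimistic policy. These conditions can be checked in polynomial time, since the inner optimizations in (2) are linear programs.

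We allow a fixed polynomial number of bits for a candidate, enough to include every $\mathcal M_{\mathcal P}$ described in (a). This is possible because the endpoints of $\mathcal M_{\mathcal P}$ are dyadic numbers of polynomial length. Its bounds solve linear systems formed from vertices of the sets $\Delta(i,\alpha)$, so they too have polynomial length.

Put $\theta=\delta/(4kH)$. Draw one set of seeds to define $\tilde F$. Draw a second set to simulate trajectories of length $\lceil H\ln(4/\delta)\rceil$, and let $\tilde V_c(x)$ be the average scaled return of $\pi_c$ from $x$ on these trajectories. Truncation changes a value by at most $\delta/4$.

There are only exponentially many candidates and states. By Hoeffding's inequality, polynomially many seeds ensure with probability at least $1-\beta$ that, for all $c,x,\alpha,j$,
$$|\tilde F(x,\alpha,\lambda_c^{-1}(j))-F(x,\alpha,\lambda_c^{-1}(j))|\le\theta,\qquad|\tilde V_c(x)-V_{\pi_c}(x)|\le\delta/2 .$$
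Assume this event. Say that $c$ passes at $x$ if three conditions hold:

1. $R(x)$ lies in the reward interval of $\lambda_c(x)$;
2. each $\tilde F(x,\alpha,\lambda_c^{-1}(j))$ is within $\theta$ of the interval for $(\lambda_c(x),\alpha,j)$;
3. $\tilde V_c(x)\ge\underline V_c(x)-\delta/2$.

Apply Lemma 2 with $\zeta=\delta^2/(4H)$. By Lemma 1, any partition described in (a) gives a candidate that passes everywhere, so a negative report is correct. Suppose a list is returned. Condition 3 gives the first inequality of (4) for every member that passes at $x$.

For the last inequality, let $c$ pass at a state $y$, and fix an action $\alpha$. The true distribution over labels is within $2\theta$ of each interval. Moving its coordinates into their intervals costs at most $2k\theta$ in $L_1$. Restoring total mass $1$ inside the intervals costs at most $2k\theta$ more. So the distribution is within $4k\theta$ of $\Delta(\lambda_c(y),\alpha)$, and the corresponding expectations of $\overline V_c$ differ by at most $2k\theta=\delta/(2H)$.

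By (2), for every $y$ and $\alpha$,
$$\overline V_c(y)\ge(1-\gamma)R(y)+\gamma\,\mathbb E\big[\overline V_c(X_1)\mid X_0=y,\alpha\big]-\frac{\delta}{2H}-\mathbf 1[c\text{ fails at }y].$$
When $c$ fails at $y$ this holds trivially, because all values lie in $[0,1]$. Summing with discounts along the trajectory of an optimal policy from $x$ gives
$$V^*(x)\le\overline V_c(x)+\frac\delta2+\sum_{t\ge0}\gamma^t\Pr[c\text{ fails at }X_t].$$

The law of this trajectory does not depend on $c$. The last sum therefore averages at most $\zeta H=\delta^2/4$ over the list. By Markov's inequality it exceeds $\delta/2$ for at most a $\delta/2$ fraction of the members. At most a further fraction $\zeta\le\delta/2$ fail at $x$. All remaining members satisfy (4). $\square$

The list gives definite bounds at every state, with no further use of the oracle. At $x$, take the lower median of the numbers $\underline V_c(x)-\delta$ and the lower median of the numbers $\overline V_c(x)+\delta$. More than half the members satisfy (4), so these medians bracket $V^*(x)$. They differ by at most $G+2\delta$, because $\overline V_c\le\underline V_c+G$ for every member.

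Some member whose lower bound is at least the median passes at $x$. It can be found by evaluating the three conditions, and its policy achieves the median lower bound from $x$. Trying $G=\delta,2\delta,\dots$ thus matches, to within $3\delta$, the smallest gap of any $\epsilon$-homogeneous partition with at most $k$ blocks and circuit size at most $s$.

## 6 Related Work and Discussion

The framework, including $\epsilon$-homogeneity, BMDPs and their soundness, is due to Dean, Givan and Leach [1997]. Givan, Dean and Greig [2003] study exact minimization with restricted block representations, which makes splitting cheaper but can split more than is necessary.

Goldsmith and Sloan [2000] prove that the exact homogeneity test is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and that the conversion of a factored MDP to a BMDP is hard for that class. Theorem 1 is consistent with this. We never decide homogeneity at an exact threshold, and our intervals need not be the narrowest ones.

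The closest earlier guarantee is the bicriteria algorithm of Even-Dar and Mansour [2003]. We take from them the $L_1$ measure and the idea of splitting into connected components, which preserves the blocks of an optimal partition at a cost in tolerance. Their algorithm is polynomial in the number of states, which here is $2^m$, and it does not address formula length. Kiefer and Tang [2021] also work with explicit models. They prove NP-hardness for approximate quotients with five states, and give polynomial algorithms with bounds on the error and experimental evidence on the size.

Solvers and learning have been used to compute bisimulations by Dehnert, Katoen and Parker [2013], Hong et al. [2019], and Abate, Giacobbe and Schnitzer [2024]. We know of no earlier bound for factored MDPs that is polynomial in the shortest description of the reduced model. Feldman et al. [2021] obtain complexity bounds for a related task, invariant inference, from Bshouty's monotone theory.

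Two further tools are borrowed. Fixing the seeds of a simulator follows Ng and Jordan [2000]. Dispersers and list-decodable codes were used to create gaps in the polynomial hierarchy by Umans [1999] and by Mossel and Umans [2002].

Our results are complexity bounds, and we report no experiments. They improve the guarantee of the original algorithm, which may nevertheless return fewer blocks on a particular input. The lists in Theorem 4 bound optimal values and supply policies, but no single member need be homogeneous. The best constant in Definition 3 lies between $1/5$ and $1$ unless the polynomial hierarchy collapses. We do not know whether the factor $m$ in Theorem 1(b) is necessary.
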